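\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\bo}[1]{\boldsymbol{#1}}
\newcommand{\bw}{\bo{w}}
\newcommand{\bx}{\bo{x}}
\newcommand{\by}{\bo{y}}
\newcommand{\bs}{\bo{s}}
\newcommand{\bn}{\bo{n}}
\newcommand{\be}{\bo{e}}
\newcommand{\bz}{\bo{z}}
\newcommand{\bX}{\bo{X}}
\newcommand{\bY}{\bo{Y}}
\newcommand{\bF}{\bo{F}}
\newcommand{\bU}{\bo{U}}
\newcommand{\bV}{\bo{V}}
\newcommand{\bD}{\bo{\Delta}}
\newcommand{\bxi}{\bo{\xi}}
\newcommand{\bze}{\bo{\zeta}}
\newcommand{\bep}{\bo{\varepsilon}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
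\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\wb}{\overline{w}}
\newcommand{\wt}{\widetilde{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Multitask Diffusion over Graphs: Sharp Network-Uniform Covariance and Exact Mean-Square Deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nassif, Vlaski, Richard, and Sayed expressed the mean-square deviation of Laplacian-regularized multitask diffusion as a sum over graph frequencies. Their remainder has, in general, the same order as the sum. We remove this remainder and then go from the network average to the whole covariance. For independent data and Lipschitz gradient noise, we prove that a linear model predicts the variance of every linear statistic of the trajectory with relative error $O(\delta)$, or $O(\delta^2)$ with one more derivative. Here $\delta^2$ is the order of the largest steady-state variance of an agent, and is at most a constant times the step-size. The constants do not depend on the number of agents, the topology, the regularization strength, or time. Both rates are attained. The result fails if the noises are only uncorrelated across agents, or only H\"older continuous. We deduce formulas for the mean-square error of the network and of individual agents, and show that highly connected agents require a bias term that the linear model does not contain.
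\end{abstract}

\section{Introduction}
In a multitask network, agents learn different but related models from streaming data~\cite{chen2014,survey,wan}. When the models vary smoothly over a graph, it is natural to add a Laplacian penalty of strength $\eta$ to the sum of the individual costs. Nassif, Vlaski, Richard, and Sayed proposed a diffusion strategy with step-size $\mu$ for this problem and studied its stability~\cite{partI} and performance~\cite{partII}. The main theorem of~\cite{partII} gives the steady-state mean-square deviation (MSD) as a sum over the Laplacian eigenvalues, plus a term $O(\mu)/(O(1)+O(\eta))$. For fixed $\eta$ and unequal Hessians, this term is not of higher order. Moreover, the theorem concerns a fixed network and an average over its agents. It does not say how accurate the underlying linear model is at one agent, across one edge, or at one graph frequency of a large network.

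Related expansions are known for single-task diffusion~\cite{sayed,chen2015} and for a single learner~\cite{ddb,liwu}. The closest recent result is due to Versini, Mangold, and Dieuleveut~\cite{versini}, who expand the stationary bias and covariance of decentralized stochastic gradient descent for a fixed combination matrix. The topology enters their higher-order terms, whereas in the multitask strategy the spectral gap itself vanishes with $\mu$ at fixed $\eta$. Vogels, Hendrikx, and Jaggi~\cite{vogels} replace the spectral gap by an effective number of neighbors. They obtain exact rates for an isotropic quadratic model and upper bounds for convex costs. Li, Lei, and Wu~\cite{lileiwu} study inference from local iterates, including joint limits of the graph and the step-size.

In this paper we compare the covariance of the nonlinear algorithm with that of its linearization multiplicatively, in the positive semi-definite order, jointly over all agents and all times. No spectral gap is needed. The main step is to show that the gradient noise and the linearization error together form an almost white process on the agent--time pairs. We prove this by combining the Efron--Stein inequality with pointwise bounds on the influence of one sample. This strategy comes from quantitative stochastic homogenization~\cite{gloria}. The agent-wise contraction argument follows~\cite{chen2013,partI}, and the comparison with a linear model follows~\cite{sayed,partII}. An equivalence with a linear system has also been derived, by different methods, for nonlinear recurrent neural networks~\cite{clark}.

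\noindent\textbf{Notation.} Boldface indicates randomness. We write $|\cdot|$ for the Euclidean and spectral norms, $\|\bz\|_r=(\E|\bz|^r)^{1/r}$, and $|w|_{\max}=\max_k|w_k|$ for a block vector $w=\col\{w_k\}$. The symbol $\preceq$ is the positive semi-definite order, and $P_{kk}$ is the $k$-th diagonal $M\times M$ block of $P$.

\section{Multitask inference with Laplacian regularization}

\subsection{Problem formulation and diffusion strategy}
A graph on $N$ agents has symmetric weights $a_{k\ell}\ge0$, with $a_{kk}=0$, and degrees $d_k=\sum_\ell a_{k\ell}$. Its Laplacian $L=\diag\{d_k\}-[a_{k\ell}]$ has eigenvalues $\lambda_m$ and orthonormal eigenvectors $v_m$, with $\lambda_1=0$ and $v_1=\mathbf{1}/\sqrt N$. Agent $k$ has a cost $J_k(w)=\E Q_k(w;\bo{\omega}_{k,i})$ on $\mathbb{R}^M$ with minimizer $w_k^o$, where $\bo{\omega}_{k,i}$ is its sample at time $i$. With $\cL=L\otimes I_M$, the regularized solution is
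\begin{equation}
w^o_\eta=\arg\min_w\ \sum_{k=1}^NJ_k(w_k)+\frac\eta2\,w^\top\cL w .
\end{equation}
Put $C=I_N-\mu\eta L$ and $\cC=C\otimes I_M$. The strategy of~\cite{partI} is
\begin{equation}\label{alg}
\bw_i=\cC\,\col\big\{\bw_{k,i-1}-\mu\nabla Q_k(\bw_{k,i-1};\bo{\omega}_{k,i})\big\}_{k=1}^N .
\end{equation}
The gradient noise and its covariance are
\[
\bs_{k,i}(w)=\nabla J_k(w)-\nabla Q_k(w;\bo{\omega}_{k,i}),\qquad R_k(w)=\E\,\bs_{k,i}(w)\bs_{k,i}(w)^\top .
\]
Let $H_{k,\eta}=\nabla^2J_k(w^o_{k,\eta})$ and $R_{k,\eta}=R_k(w^o_{k,\eta})$. Set $\cH_\eta=\diag\{H_{k,\eta}\}$, $\cS_\eta=\diag\{R_{k,\eta}\}$, and $\cB_\eta=\cC(I-\mu\cH_\eta)$. The long-term model of~\cite{partII} leads to the covariance $P_\eta$ and the bias $\wt'_\infty$ defined by
\begin{equation}\label{longterm}
P_\eta=\cB_\eta P_\eta\cB_\eta^\top+\mu^2\cC\cS_\eta\cC,\qquad
\wt'_\infty=\mu^2\eta^2(I-\cB_\eta)^{-1}\cL^2w^o_\eta .
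\end{equation}

\subsection{Overview of the results}
For a fixed network and a fixed $\eta$, define
\[
\MSD=\mu\lim_{\mu\to0}\limsup_{i\to\infty}\frac{1}{\mu N}\E|w^o_\eta-\bw_i|^2 .
\]
Theorem~1 of~\cite{partII} states that $\MSD=\MSD_{\rm sp}+O(\mu)/(O(1)+O(\eta))$, where
\begin{equation}\label{spectral}
\MSD_{\rm sp}=\frac{\mu}{2N}\sum_{m=1}^N\Tr\big((\overline H_m+\eta\lambda_mI)^{-1}\overline R_m\big),
\end{equation}
with $\overline H_m=\sum_k[v_m]_k^2H_{k,\eta}$ and $\overline R_m=\sum_k[v_m]_k^2R_{k,\eta}$.

Our main result is Theorem~\ref{thm:cov}. It implies that
\begin{equation}\label{loewner}
(1-c\delta^\gamma)P_i\preceq\Cov(\bw_i)\preceq(1+c\delta^\gamma)P_i\qquad\text{for all }i,
\end{equation}
where $P_i$ is the covariance of the linearized recursion, $\gamma\in\{1,2\}$ measures smoothness, and $\delta^2=O(\mu)$ is defined in~\eqref{delta}. The constant $c$ is the same for all graphs and all admissible $\eta$, including $\eta$ of order $1/\mu$. Theorem~\ref{thm:net} replaces~\eqref{spectral} by an identity without remainder, and gives a finite step-size version that is uniform over networks. Theorem~\ref{thm:agent} treats individual agents. Section~\ref{sec:ex} contains the lower bounds and counterexamples.

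\subsection{Modeling assumptions}
\begin{assumption}[Costs]\label{a:cost}
Each $J_k$ has a $\kappa$-Lipschitz Hessian with $0\prec\nu I\preceq\nabla^2J_k\preceq\bar\nu I$, and $|\nabla J_k(0)|\le\nu\tau$. The initial vector $w_0$ is deterministic and $|w_0|_{\max}\le\tau$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{a:noise}
The samples $\bo{\omega}_{k,i}$ are independent over $(k,i)$ and identically distributed over $i$. For all $w,w'$,
\[
\E\bs_{k,i}(w)=0,\qquad\|\bs_{k,i}(0)\|_4\le\sigma,\qquad\|\bs_{k,i}(w)-\bs_{k,i}(w')\|_4\le\beta|w-w'| .
\]
Moreover, $R_k(w)\succeq\sigma_0^2I\succ0$ for $|w|\le\tau$.
\end{assumption}

\begin{assumption}[Combination matrix]\label{a:comb}
We have $\eta\ge0$ and $\mu\eta d_k\le1$ for all $k$.
\end{assumption}

\begin{assumption}[Optional smoothness]\label{a:smooth}
The maps $\nabla^2J_k$ and $R_k$ have $\kappa$-Lipschitz derivatives.
\end{assumption}

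Assumption~\ref{a:comb} makes $C$ symmetric and stochastic, and describes the same range of $\eta$ as in~\cite{partII}. All the conditions on the costs and noise hold, for example, in linear regression with nondegenerate Gaussian regressors and independent Gaussian measurement noise.

Unless stated otherwise, Assumptions~\ref{a:cost}--\ref{a:comb} are in force and $0<\mu\le\mu_0$. We set $\gamma=2$ if Assumption~\ref{a:smooth} also holds, and $\gamma=1$ otherwise. \emph{The threshold $\mu_0>0$, the positive constants $c$, and the constants in $O(\cdot)$ depend only on $(M,\nu,\bar\nu,\kappa,\tau,\sigma,\sigma_0,\beta)$.} The value of $c$ may change between occurrences.

These assumptions are stronger than those of~\cite{partII}, which we call (H). Under (H), the network and $\eta$ are fixed, the Hessian bounds and Assumption~\ref{a:comb} hold, and $\nabla^2J_k$ is Lipschitz at $w^o_{k,\eta}$. Conditionally on the past, the noises are centered, are uncorrelated across agents, and have fourth moments at most a constant times $1+|w|^4$. Their conditional covariances at $w^o_{k,\eta}$ converge to matrices $R_{k,\eta}$, and are H\"older at that point with exponent $\theta\in(0,4]$. Under (H), Lemma~5 of~\cite{partII} gives
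\begin{equation}\label{cited}
\limsup_{i\to\infty}\E|w^o_\eta-\bw_i|^2=\Tr P_\eta+O\big(\mu^{1+\min\{1,\theta\}/2}\big),
\end{equation}
with a network-dependent constant. We use~\eqref{cited} only for Theorem~\ref{thm:net}(a), which needs nothing beyond (H). Proposition~\ref{prop:need} shows that the noise conditions in (H) are too weak for Theorem~\ref{thm:cov}.

\section{Linearized network dynamics}

\subsection{Linear error model}
Let $g(w)=\col\{\nabla J_k(w_k)\}$ and $\cT(w)=\cC(w-\mu g(w))$. For $\mu\bar\nu\le1$, the map $\cT$ contracts $|\cdot|_{\max}$ by the factor $1-\mu\nu$. Since $|\cT(0)|_{\max}\le\mu\nu\tau$, it preserves the ball of radius $\tau$. The noiseless trajectory $\wb_i=\cT(\wb_{i-1})$, with $\wb_0=w_0$, therefore stays in this ball and converges to a fixed point $w_\infty$.

Put $\bx_i=\bw_i-\wb_i$ and $\cB_i=\cC(I-\mu\diag\{\nabla^2J_k(\wb_{k,i-1})\})$. The linearization error at agent $k$ and time $i$ is
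\[
r_{k,i}(x)=\nabla J_k(\wb_{k,i-1}+x)-\nabla J_k(\wb_{k,i-1})-\nabla^2J_k(\wb_{k,i-1})x .
\]
Recursion~\eqref{alg} and its linear model read
\begin{align}
\bx_i&=\cB_i\bx_{i-1}+\mu\cC\bn_i,&\bn_{k,i}&=\bs_{k,i}(\bw_{k,i-1})-r_{k,i}(\bx_{k,i-1}),\label{xrec}\\
\by_i&=\cB_i\by_{i-1}+\mu\cC\bxi_i,&\bxi_{k,i}&=\bs_{k,i}(\wb_{k,i-1}),\label{yrec}
\end{align}
with $\bx_0=\by_0=0$. We call $\bn$ the effective noise. The $\bxi_{k,i}$ are independent, so $P_i=\Cov(\by_i)$ obeys
\[
P_i=\cB_iP_{i-1}\cB_i^\top+\mu^2\cC\diag\{R_k(\wb_{k,i-1})\}\cC .
\]
Define $\cH,\cS,\cB,P$ in the same way as $\cH_\eta,\cS_\eta,\cB_\eta,P_\eta$, with $w_\infty$ in place of $w^o_\eta$. Then $P_i\to P$.

\subsection{Accuracy of the approximation}
Let $\rho=1-\mu\nu/2$ and define
\begin{equation}\label{delta}
\delta_k^2=\mu^2\sum_{n\ge0}\rho^{2n}[C^{2n+2}]_{kk}
=\mu^2\sum_{m=1}^N\frac{[v_m]_k^2(1-\mu\eta\lambda_m)^2}{1-\rho^2(1-\mu\eta\lambda_m)^2},\qquad\delta=\max_k\delta_k .
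\end{equation}
On every graph, $\delta^2\le2\mu/\nu$. Cooperation can make $\delta$ much smaller: for $C=\mathbf{1}\mathbf{1}^\top/N$ we have $\delta^2\le2\mu/(\nu N)$. On vertex-transitive graphs, $\mu/\delta^2$ is, up to constants, the effective number of neighbors of~\cite{vogels} with decay $\rho^2$.

\begin{lemma}[Agent-wise error moments]\label{lem:mom}
For all $k$ and $i$,
\[
\|\bx_{k,i}\|_4+\|\by_{k,i}\|_4\le c\delta,\qquad\|\bx_{k,i}-\by_{k,i}\|_2\le c\delta^2 .
\]
The law of $\bw_i$ converges in the Wasserstein distance of order four to a limit that does not depend on $w_0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mom}.
\end{proof}

Adding these bounds over the agents loses a factor $\sqrt N$ in a direction such as $v_1$. The next lemma avoids this loss by controlling the correlations between the errors.

\begin{lemma}[Whiteness of the effective noise]\label{lem:white}
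For every finitely supported family of deterministic vectors $f_{k,i}\in\mathbb{R}^M$,
\[
\Big|\Var\Big(\sum_{k,i}f_{k,i}^\top\bn_{k,i}\Big)-\sum_{k,i}f_{k,i}^\top R_k(\wb_{k,i-1})f_{k,i}\Big|\le c\delta^\gamma\sum_{k,i}|f_{k,i}|^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:white}.
\end{proof}

\subsection{First-order error moment}
By Lemma~\ref{lem:mom}, we may define
\[
\Sigma=\lim_{i\to\infty}\Cov(\bw_i),\qquad b=\lim_{i\to\infty}\E\bw_i-w_\infty,\qquad\wt_\infty=w^o_\eta-w_\infty .
\]
The limiting mean of $w^o_\eta-\bw_i$ is $\wt_\infty-b$. The vector $b$ is the bias induced by the noise, and it vanishes for quadratic costs.

\begin{lemma}[Steady-state bias]\label{lem:bias}
It holds that
\[
|\wt_\infty|_{\max}\le c\mu,\qquad|\wt_\infty-\wt'_\infty|\le c\mu|\wt_\infty|,\qquad|b|_{\max}\le c\delta^2,\qquad\sum_k|b_k|\le c\Tr\Sigma .
\]
If $\gamma=2$, then $|b-b'|_{\max}\le c\delta^3$, where
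\begin{equation}\label{bprime}
b'=-\frac\mu2(I-\cB)^{-1}\cC\,\col\Big\{\nabla_w\Tr\big(P_{kk}\nabla^2J_k(w)\big)\big|_{w=w_{k,\infty}}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}
Expression~\eqref{bprime} is the multitask counterpart of the stochastic bias found in~\cite{ddb,versini}.

\section{Covariance and mean-square-error performance}

\begin{theorem}[Covariance of the trajectory]\label{thm:cov}
For every horizon $T$ and all deterministic $u_1,\dots,u_T\in\mathbb{R}^{MN}$,
\begin{equation}\label{main}
\Big|\Var\Big(\sum_{i=1}^Tu_i^\top\bw_i\Big)-\Var\Big(\sum_{i=1}^Tu_i^\top\by_i\Big)\Big|\le c\delta^\gamma\Var\Big(\sum_{i=1}^Tu_i^\top\by_i\Big).
\end{equation}
In particular,~\eqref{loewner} holds and $(1-c\delta^\gamma)P\preceq\Sigma\preceq(1+c\delta^\gamma)P$.
\end{theorem}
\begin{proof}
Recursions~\eqref{xrec} and~\eqref{yrec} apply the same deterministic linear map to $\bn$ and to $\bxi$. Hence there are coefficients $f_{k,i}$ such that $\sum u_i^\top\bx_i=\sum f_{k,i}^\top\bn_{k,i}$ and $\sum u_i^\top\by_i=\sum f_{k,i}^\top\bxi_{k,i}$. The variance of the last sum is
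\[
\sum_{k,i} f_{k,i}^\top R_k(\wb_{k,i-1})f_{k,i}\ge\sigma_0^2\sum_{k,i}|f_{k,i}|^2,
\]
so Lemma~\ref{lem:white} gives~\eqref{main}. For the remaining claims, keep a single nonzero $u_i$ and then let $i\to\infty$.
\end{proof}

It follows that $\Tr(\Omega\Sigma)=(1+O(\delta^\gamma))\Tr(\Omega P)$ for every weighting $\Omega\succeq0$. Suitable choices of $\Omega$ give the variance at one agent, across one edge, or at one graph frequency, however small that variance is. Inequality~\eqref{main} also covers the transient phase and time averages. The error vanishes at a fixed step-size along any sequence of networks with $\delta\to0$.

To obtain closed forms, we introduce the positive definite matrix
\[
\cZ_\eta=\cH_\eta+\cC\cH_\eta\cC+\eta\cL(I+\cC).
\]

\begin{lemma}[Properties of $P$]\label{lem:P}
The following statements hold.
\begin{enumerate}
\item[(a)] $c^{-1}\delta_k^2\le\Tr P_{kk}\le c\delta_k^2$, and $\delta_k^2\ge\mu(1-\mu\eta d_k)^2/(\nu+2\eta d_k)$.
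\item[(b)] $(1-c\mu)P_\eta\preceq P\preceq(1+c\mu)P_\eta$.
\item[(c)] $\Tr P_\eta=(1+O(\mu))\,\mu\Tr(\cZ_\eta^{-1}\cC\cS_\eta\cC)$. This part uses only the Hessian bounds, Assumption~\ref{a:comb}, and $\cS_\eta\succeq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:P}.
\end{proof}

Thus, for $\gamma=2$, the relative error in Theorem~\ref{thm:cov} is at most a constant times the largest steady-state variance of an agent. We now write $\MSE_k=\lim_i\E|w^o_{k,\eta}-\bw_{k,i}|^2$ and $\MSE=N^{-1}\sum_k\MSE_k$. Unlike the MSD, these quantities involve no limit in $\mu$.

\begin{theorem}[Network performance]\label{thm:net}
(a) Under {\rm(H)} alone, for every $\eta\ge0$,
\begin{equation}\label{exact}
\MSD=\frac{\mu}{2N}\Tr\big((\cH_\eta+\eta\cL)^{-1}\cS_\eta\big).
\end{equation}
Consequently $(\nu/\bar\nu)\MSD_{\rm sp}\le\MSD\le(\bar\nu/\nu)\MSD_{\rm sp}$, and neither factor can be improved.

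(b) Under Assumptions~\ref{a:cost}--\ref{a:comb}, uniformly in the graph and in $\eta$,
\begin{equation}\label{uniform}
\MSE=\big(1+O(\delta^\gamma+\mu)\big)\Big[\frac\mu N\Tr(\cZ_\eta^{-1}\cC\cS_\eta\cC)+\frac1N|\wt'_\infty|^2\Big].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:perf}.
\end{proof}

Identity~\eqref{exact} follows quickly from~\eqref{cited}. It is what the classical single-agent formula~\cite{sayed} suggests when applied to the regularized cost. It identifies the remainder in~\cite[Theorem~1]{partII}, and shows that dropping that remainder can misstate the MSD by a factor arbitrarily close to the condition number. Part~(b) rests on Theorem~\ref{thm:cov}, and allows $N$ and $\eta$ to grow as $\mu$ decreases.

\begin{theorem}[Individual performance]\label{thm:agent}
For every agent with $\mu\eta d_k\le1/2$,
\begin{equation}\label{agent1}
\MSE_k=\big(1+O(\delta^\gamma+\mu+\mu\eta d_k)\big)\Tr P_{kk}.
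\end{equation}
If $\gamma=2$, the same agents satisfy
\begin{equation}\label{agent2}
\MSE_k=\big(1+O(\delta)\big)\big(\Tr P_{kk}+|\wt_{k,\infty}-b'_k|^2\big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:perf}.
\end{proof}

The quantity $\mu\eta d_k$ is the total weight that agent $k$ gives to its neighbors. A highly connected agent averages out their noise but inherits their bias. Proposition~\ref{prop:sharp}(b) shows that this bias can then contribute to leading order.

\section{Benefit of cooperation}
The usefulness of regularization is measured against $w^o=\col\{w^o_k\}$. Define
\[
\overline{\MSE}(\eta)=\lim_{i\to\infty}\frac1N\E|w^o-\bw_i|^2,\qquad
\Psi(\eta)=\frac1N|w^o-w_\infty|^2+\frac\mu N\Tr(\cZ_\eta^{-1}\cC\cS_\eta\cC).
\]

\begin{corollary}[Choice of the regularization strength]\label{cor}
We have $\overline{\MSE}(\eta)=(1+O(\delta))\Psi(\eta)$. Hence, on every graph, a minimizer of $\Psi$ over the admissible $\eta$ attains the smallest $\overline{\MSE}$ up to a factor $1+O(\sqrt\mu)$.
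\end{corollary}
\begin{proof}
See Appendix~\ref{app:perf}.
\end{proof}
In particular, cooperation improves on non-cooperative learning whenever $\Psi(\eta)<(1-c\sqrt\mu)\Psi(0)$.

\section{Examples and sharpness}\label{sec:ex}
In the following examples $M=1$, all agents have the same cost, and $w_0=w^o_\eta=w_\infty=0$. The Hessians are therefore uniform, which is the case in which~\eqref{spectral} has no remainder.

\begin{proposition}[Sharpness of the error terms]\label{prop:sharp}
(a) For each $\gamma\in\{1,2\}$ there are a cost and a noise model that satisfy the corresponding assumptions and have the following properties. On every graph with $C$ invertible, some statistic in~\eqref{main} has relative error at least $c\delta^\gamma$. On every vertex-transitive weighted graph, $\Sigma\succeq(1+c\delta^\gamma)P$.

(b) There is a model with $\gamma=2$ such that the center $k$ of every star with unit weights, $\eta=1$, and $\mu d_k\le1/2$ satisfies $\MSE_k-\Sigma_{kk}\ge c\,\mu\eta d_k\,P_{kk}$.
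\end{proposition}

\begin{proposition}[Role of the noise assumptions]\label{prop:need}
Fix a sufficiently small $\mu$. In each of the following settings there are models, with a fixed smooth cost, in which the ratio of the two variances in~\eqref{main} tends to infinity with $N$.
\begin{enumerate}
\item[(a)] The noise is additive, bounded, and of unit variance. It is independent over time, but only uncorrelated across agents. This failure persists in steady state.
\item[(b)] The samples are independent and $R_k\ge1$, but the noise is only H\"older continuous in $w$, with any prescribed exponent $\theta\in(0,1)$.
\end{enumerate}
Both models satisfy {\rm(H)} with constants independent of $N$.
\end{proposition}
\begin{proof}[Proof of Propositions~\ref{prop:sharp} and~\ref{prop:need}]
See Appendix~\ref{app:ex}.
\end{proof}

\section{Conclusion}
We determined the first-order MSD of multitask diffusion for every regularization strength. With independent samples and Lipschitz noise, we showed that linearization reproduces the entire covariance of the trajectory, with a relative error of optimal order that is uniform over networks. The mean behaves differently: at highly connected agents, a nonlinear bias enters the leading term of the mean-square error. Our counterexample for H\"older noise concerns the transient phase, and we leave the corresponding steady-state question open.

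\appendices

\section{Proof of Lemma~\ref{lem:mom}}\label{app:mom}
\emph{Sites and kernels.} Fix a horizon $T$. No constant will depend on it. A site is a pair $p=(k,i)$ with $1\le i\le T$. Write
\[
\bX_p=\bx_{k,i-1},\qquad\bY_p=\by_{k,i-1},\qquad\bs_p(x)=\bs_{k,i}(\wb_{k,i-1}+x).
\]
Then $\bn_p=\bs_p(\bX_p)-r_p(\bX_p)$ and $\bxi_p=\bs_p(0)$, with $\|\bxi_p\|_4\le\sigma_1:=\sigma+\beta\tau$. The vectors $\bX_p$ and $\bY_p$ depend only on samples from times before $i$. If the sites are ordered by time and then by agent, the $\bs_p(\bX_p)$ are martingale differences. Assumption~\ref{a:cost} gives
\begin{equation}\label{rbound}
|r_p(x)|\le\min\{\bar\nu|x|,\tfrac\kappa2|x|^2\},\qquad|r_p(x)-r_p(x')|\le\tfrac\kappa2(|x|+|x'|)|x-x'| .
\end{equation}

For $q=(\ell,j)$ with $j<i$, let $\Phi_{pq}$ be the $(k,\ell)$ block of $\mu\cB_{i-1}\cdots\cB_{j+1}\cC$, and put
\[
K_{pq}=\mu\rho^{i-j-1}[C^{i-j}]_{k\ell},\qquad G_{pq}=(K_{pq})^2 .
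\]
For $j\ge i$, set all three to zero. Unrolling the recursions and using the nonnegativity of the entries of $C$, we get
\begin{equation}\label{unroll}
\bX_p=\sum_q\Phi_{pq}\bn_q,\qquad\bY_p=\sum_q\Phi_{pq}\bxi_q,\qquad|\Phi_{pq}|\le K_{pq}.
\end{equation}
Since $C$ is symmetric and stochastic, all row and column sums of $K$ are at most $2/\nu$. By~\eqref{delta}, those of $G$ are at most $\delta^2$. The Schur test therefore bounds the spectral norms:
\begin{equation}\label{schur}
|K|\le2/\nu,\qquad|G|\le\delta^2 .
\end{equation}

\emph{A contraction inequality.} Expanding the fourth power gives $|z+e|^4\le|z|^4+4|z|^2z^\top e+8|z|^2|e|^2+3|e|^4$. Hence
\begin{equation}\label{L4}
\E[\be\mid\bz]=0\quad\Longrightarrow\quad\|\bz+\be\|_4^2\le\|\bz\|_4^2+4\|\be\|_4^2 .
\end{equation}
Let $\bo{\psi}_p(w)=w-\mu\nabla Q_k(w;\bo{\omega}_p)$. If $(\bz,\bz')$ is independent of $\bo{\omega}_p$, then~\eqref{L4} gives, for small $\mu_0$,
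\begin{equation}\label{contract}
\|\bo{\psi}_p(\bz)-\bo{\psi}_p(\bz')\|_4\le\big((1-\mu\nu)^2+4\mu^2\beta^2\big)^{1/2}\|\bz-\bz'\|_4\le\rho\|\bz-\bz'\|_4 .
\end{equation}

\emph{Moments.} The number $\Theta=\max_p\|\bX_p\|_4$ is finite, by induction on time. Define
\[
\bo{m}_i=\cB_i\bo{m}_{i-1}+\mu\cC\col\{\bs_{k,i}(\bw_{k,i-1})\},\qquad\bo{m}_0=0 .
\]
Repeated use of~\eqref{L4}, together with the row sums of $G$, gives $\|\bo{m}_{k,i}\|_4\le2\delta(\sigma_1+\beta\Theta)$ for $i<T$. The same argument gives $\|\bY_p\|_4\le2\sigma_1\delta$.

The difference $\bz_i=\bx_i-\bo{m}_i$ is obtained by applying $\cC$ to the blocks
\[
z-\mu\big[\nabla J_k(\wb+m+z)-\nabla J_k(\wb+m)\big]-\mu r_{k,i}(m),
\]
where $(z,m,\wb)=(\bz_{k,i-1},\bo{m}_{k,i-1},\wb_{k,i-1})$. Each block has norm at most $(1-\mu\nu)|z|+\mu\bar\nu|m|$. Thus $\max\|\bz_{k,i}\|_4\le(\bar\nu/\nu)\max\|\bo{m}_{k,i}\|_4$, with maxima over $k$ and $i<T$. We obtain
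\[
\Theta\le2(1+\bar\nu/\nu)\,\delta\,(\sigma_1+\beta\Theta).
\]
Since $\delta^2\le2\mu_0/\nu$, a small $\mu_0$ yields $\Theta\le c\delta$. Next,~\eqref{rbound},~\eqref{unroll}, and the orthogonality of martingale differences give
\[
\|\bX_p-\bY_p\|_2\le\beta\Theta\Big(\sum_qG_{pq}\Big)^{1/2}+\frac\kappa2\Theta^2\sum_qK_{pq}\le c\delta^2 .
\]

\emph{Convergence.} By~\eqref{contract}, two runs that use the same samples approach each other at rate $\rho^i$ in $\max_k\|\cdot\|_4$. Start one run at $w_0$ and the other at an independent copy of $\bw_j$. Their initial distance is at most $2\tau+c\delta$ for every $j$, so the laws of the $\bw_i$ form a Cauchy sequence. The same coupling shows that the limit does not depend on $w_0$.

\section{Proof of Lemma~\ref{lem:white}}\label{app:white}
We keep the notation of Appendix~\ref{app:mom} and normalize $\sum_p|f_p|^2=1$. Write $\sum_pf_p^\top\bn_p=\bU+\bV-\bF$, where
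\[
\bU=\sum_pf_p^\top\bxi_p,\qquad\bV=\sum_pf_p^\top(\bs_p(\bX_p)-\bxi_p),\qquad\bF=\sum_pf_p^\top r_p(\bX_p).
\]
We must show that $|\Var(\bU+\bV-\bF)-\Var\bU|\le c\delta^\gamma$. Orthogonality gives $\|\bU\|_2\le\sigma_1$ and $\|\bV\|_2\le c\delta$.

\emph{Step 1: Influence of one sample.} Replace the sample at $q=(\ell,j)$ by an independent copy, and mark the resulting quantities with a superscript $q$. Let $\bD_p^q=\bX_p-\bX_p^q$. This difference vanishes at sites of time at most $j$, and
\[
\bD^q_{(k,j+1)}=\mu C_{k\ell}\big(\bs_q(\bX_q)-\bs_q^q(\bX_q)\big).
\]
For $i>j$, inequality~\eqref{contract} gives $\|\bD^q_{(k,i+1)}\|_4\le\rho\sum_mC_{km}\|\bD^q_{(m,i)}\|_4$. By induction,
\begin{equation}\label{influence}
\|\bD_p^q\|_4\le cK_{pq}.
\end{equation}
Since $\bX^q_p$ has the law of $\bX_p$, Lemma~\ref{lem:mom} and~\eqref{rbound} imply
\begin{equation}\label{rinfluence}
\|r_p(\bX_p)-r_p(\bX_p^q)\|_2\le c\delta K_{pq}.
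\end{equation}

\emph{Step 2: Variance of $\bF$.} The Efron--Stein inequality~\cite[Theorem~3.1]{blm} states that $\Var\bF\le\frac12\sum_q\|\bF-\bF^q\|_2^2$ for any square-integrable function of independent samples. With~\eqref{schur} and~\eqref{rinfluence}, it yields
\begin{equation}\label{varF}
\Var\bF\le c\delta^2\sum_q\Big(\sum_p|f_p|K_{pq}\Big)^2\le c\delta^2 .
\end{equation}
The case $\gamma=1$ now follows from the Cauchy--Schwarz inequality.

\emph{Step 3: Reduction for $\gamma=2$.} By~\eqref{varF} and the bound on $\bV$,
\[
\Var(\bU+\bV-\bF)=\Var(\bU+\bV)-2\Cov(\bU,\bF)+O(\delta^2).
\]
Orthogonality gives $\Var(\bU+\bV)=\sum_pf_p^\top\E R_k(\wb_{k,i-1}+\bX_p)f_p$. By Assumption~\ref{a:noise}, the derivative of $R_k$ has norm at most $2\beta\sigma_1$ on the ball of radius $\tau$. Also $|\E\bX_p|=|\E(\bX_p-\bY_p)|\le c\delta^2$. A Taylor expansion of $R_k$ therefore gives $\Var(\bU+\bV)=\Var\bU+O(\delta^2)$.

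It remains to prove $|\Cov(\bU,\bF)|\le c\delta^2$. Since $\bxi_q$ is centered and independent of $\bF^q$,
\[
\Cov(\bU,\bF)=\sum_{p,q}\E\big[(f_q^\top\bxi_q)\,f_p^\top\big(r_p(\bX_p)-r_p(\bX_p^q)\big)\big].
\]
We claim that, for $\bze=u^\top\bxi_q$ with any unit vector $u$,
\begin{equation}\label{claim}
\big|\E\,\bze\big(r_p(\bX_p)-r_p(\bX_p^q)\big)\big|\le c\,[\delta^2K+\delta^2KK+G+GK]_{pq},
\end{equation}
where $KK$ and $GK$ are matrix products. By~\eqref{schur}, the matrix on the right has spectral norm $O(\delta^2)$. Thus~\eqref{claim} completes the proof.

\emph{Step 4: Proof of~\eqref{claim}.} Fix $p$ and $q$, and write $\bD=\bD^q_p$. Let $\Gamma[\cdot,\cdot]$ be the third derivative of $J_k$ at $\wb_{k,i-1}$, viewed as a bilinear map into $\mathbb{R}^M$. Its norm is at most $\kappa$. The derivative of $r_p$ at $x$ equals $\Gamma[x,\cdot]+O(|x|^2)$. Integrating between $\bX_p^q$ and $\bX_p$ gives
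\[
r_p(\bX_p)-r_p(\bX_p^q)=\Gamma[\bY_p,\bD]+\Gamma[\bX_p-\bY_p,\bD]-\tfrac12\Gamma[\bD,\bD]+O\big((|\bX_p|^2+|\bX_p^q|^2)|\bD|\big).
\]
Multiply by $\bze$ and apply H\"older's inequality with exponents $(4,2,4)$. By Lemma~\ref{lem:mom} and~\eqref{influence}, the last three terms contribute at most $c(\delta^2K_{pq}+G_{pq})$.

For the first term, write $t>q$ when the site $t$ has a strictly later time than $q$. By~\eqref{unroll}, $\bD=\bD_1+\bD_2+\bD_3$, where
\begin{align*}
\bD_1&=\Phi_{pq}(\bxi_q-\bxi_q^q),\\
\bD_2&=\Phi_{pq}\big(\bs_q(\bX_q)-\bxi_q-\bs^q_q(\bX_q)+\bxi^q_q\big)-\sum_{t>q}\Phi_{pt}\big(r_t(\bX_t)-r_t(\bX_t^q)\big),\\
\bD_3&=\sum_{t>q}\Phi_{pt}\be_t,\qquad\be_t=\bs_t(\bX_t)-\bs_t(\bX_t^q).
\end{align*}
Expand $\bY_p=\sum_{t'}\Phi_{pt'}\bxi_{t'}$. In $\E\,\bze\Gamma[\bY_p,\bD_1]$, independence removes all terms except $t'=q$. This expectation therefore has norm at most $cG_{pq}$.

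Assumption~\ref{a:noise} and~\eqref{rinfluence} give $\|\bD_2\|_2\le c\delta[K+KK]_{pq}$. Since $\|\bze\|_4\|\bY_p\|_4\le c\delta$, the contribution of $\bD_2$ is at most $c\delta^2[K+KK]_{pq}$.

Finally, consider $\E\,\bze\Gamma[\Phi_{pt'}\bxi_{t'},\Phi_{pt}\be_t]$ with $t>q$. If $t'>t$, it vanishes because $\bxi_{t'}$ is centered and independent of $(\bze,\be_t)$. If $t'\ne t$ is not later than $t$, then $(\bze,\bxi_{t'},\bX_t,\bX^q_t)$ is independent of $\bo{\omega}_t$, and integrating over $\bo{\omega}_t$ gives zero. Only $t'=t$ remains. Since $\|\be_t\|_2\le cK_{tq}$ by~\eqref{influence}, the contribution of $\bD_3$ is at most $c\sum_tG_{pt}K_{tq}=c[GK]_{pq}$. This proves~\eqref{claim}.

\section{Proof of Lemma~\ref{lem:bias}}\label{app:bias}
Optimality gives $g(w^o_\eta)=-\eta\cL w^o_\eta$. At a block $w=w^o_{k,\eta}$ of largest norm, this implies $0\ge w^\top\nabla J_k(w)\ge\nu|w|^2-\nu\tau|w|$. Hence $|w^o_\eta|_{\max}\le\tau$ and $|g(w^o_\eta)|_{\max}\le c$.

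The point $w'=\cC w^o_\eta=w^o_\eta+\mu g(w^o_\eta)$ satisfies
\[
\cT(w')-w'=\mu\cC\big(g(w^o_\eta)-g(w')\big),
\]
so $|\cT(w')-w'|_{\max}\le c\mu^2$. Contraction gives $|w_\infty-w'|_{\max}\le c\mu$, and therefore $|\wt_\infty|_{\max}\le c\mu$.

Next, $\cT(w^o_\eta)=w^o_\eta-\mu^2\eta^2\cL^2w^o_\eta$. Expanding $w_\infty=\cT(w_\infty)$ around $w^o_\eta$ gives
\[
\wt_\infty-\wt'_\infty=\mu(I-\cB_\eta)^{-1}\cC e,\qquad|e_k|\le\tfrac\kappa2|\wt_{k,\infty}|^2\le c\mu|\wt_{k,\infty}| .
\]
Since $|\cB_\eta|\le1-\mu\nu$, the second claim follows.

For the claims on $b$, we may take $w_0=w_\infty$. Then $r_{k,i}=r_k$ does not depend on $i$, and~\eqref{xrec} yields
\begin{equation}\label{bexact}
b=-\mu(I-\cB)^{-1}\cC\,\col\Big\{\lim_{i\to\infty}\E r_k(\bx_{k,i})\Big\}.
\end{equation}
The block norms of $\mu(I-\cB)^{-1}\cC$ are bounded by the entries of $\mu\sum_{n\ge0}(1-\mu\nu)^nC^{n+1}$, whose row and column sums equal $1/\nu$. The row sums and Lemma~\ref{lem:mom} give $|b|_{\max}\le c\delta^2$. The column sums give
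\[
\sum_k|b_k|\le c(\Tr\Sigma+|b|^2)\le c\Tr\Sigma+c\delta^2\sum_k|b_k|,
\]
and the last term is absorbed for small $\mu_0$.

If $\gamma=2$, then $r_k(x)=\frac12\nabla^3J_k(w_{k,\infty})[x,x]+O(|x|^3)$. Lemma~\ref{lem:mom} gives $\E|\bx_{k,i}|^3\le c\delta^3$ and $\E\bx_{k,i}\bx_{k,i}^\top=[P_i]_{kk}+O(\delta^3)$. Substituting in~\eqref{bexact} proves $|b-b'|_{\max}\le c\delta^3$.

\section{Proof of Lemma~\ref{lem:P}}\label{app:P}
For a symmetric matrix $H$ with spectrum in $[\nu/2,\bar\nu]$, let $A_n(H)=(\cC(I-\mu H))^n\cC$. This product reads the same in both directions, so it is symmetric. In particular,
\begin{equation}\label{Pseries}
P=\mu^2\sum_{n\ge0}A_n(\cH)\,\cS\,A_n(\cH),
\end{equation}
and similarly for $P_\eta$. Fix a vector $u$, and put $h_n=A_n(H)u$ and $h'_n=A_n(H')u$ for two such matrices. Then $h_0=h'_0$ and $|h_{n+1}-h'_{n+1}|\le\rho|h_n-h'_n|+\mu|H-H'||h_n|$. Hence
\begin{equation}\label{compare}
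\|h-h'\|_{\ell^2}\le(2/\nu)\,|H-H'|\,\|h\|_{\ell^2},
\end{equation}
and the same holds with the roles of $h$ and $h'$ exchanged.

\emph{Part (a).} Take $H=\cH$, $H'=(\nu/2)I$, and a unit vector $u$ supported on block $k$. Then $\mu^2\|h'\|_{\ell^2}^2=\delta_k^2$, and~\eqref{compare} shows that $\|h\|_{\ell^2}$ and $\|h'\|_{\ell^2}$ are comparable. Since $\sigma_0^2I\preceq\cS\preceq\sigma_1^2I$, the first claim follows from~\eqref{Pseries}. For the second, use $[C^n]_{kk}\ge(C_{kk})^n$ and $C_{kk}=1-\mu\eta d_k$:
\[
\delta_k^2\ge\frac{\mu^2(C_{kk})^2}{1-\rho^2(C_{kk})^2}\ge\frac{\mu^2(C_{kk})^2}{2(1-\rho C_{kk})}\ge\frac{\mu(C_{kk})^2}{\nu+2\eta d_k}.
\]

\emph{Part (b).} Lemma~\ref{lem:bias} gives $|\cH-\cH_\eta|+|\cS-\cS_\eta|\le c\mu$. Taking $H=\cH_\eta$ and $H'=\cH$ in~\eqref{compare}, we obtain
\[
|u^\top(P-P_\eta)u|\le c\mu\cdot\mu^2\|h\|_{\ell^2}^2\le c\mu\,u^\top P_\eta u .
\]

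\emph{Part (c).} Write $A_n=A_n(\cH_\eta)$, $\cD=I-\mu\cH_\eta$, and $\Pi=\sum_nA_n^2$. Then $\Tr P_\eta=\mu^2\Tr(\cS_\eta\Pi)$. Since $A_n\cD A_n=A_{2n+1}$, a geometric series gives
\[
\sum_{n\ge0}A_n\cD A_n=\cC\cD(I-\cC\cD\cC\cD)^{-1}\cC=\cC(\cD^{-1}-\cC\cD\cC)^{-1}\cC .
\]
The left side lies between $(1-\mu\bar\nu)\Pi$ and $\Pi$. Moreover, $I-\cC^2=\mu\eta\cL(I+\cC)\succeq0$, so
\[
\cD^{-1}-\cC\cD\cC=\mu\cZ_\eta+\mu^2\cH_\eta^2\cD^{-1},\qquad\cZ_\eta\succeq\nu I .
\]
For $\mu\bar\nu\le1/2$, it follows that
\[
(1+2\mu\bar\nu^2/\nu)^{-1}\,\cC\cZ_\eta^{-1}\cC\preceq\mu\Pi\preceq(1-\mu\bar\nu)^{-1}\,\cC\cZ_\eta^{-1}\cC .
\]
Taking the trace against $\mu\cS_\eta$ proves (c).

\section{Proofs of Theorems~\ref{thm:net} and~\ref{thm:agent} and Corollary~\ref{cor}}\label{app:perf}
\emph{Theorem~\ref{thm:net}(a).} As $\mu\to0$, we have $\cC\to I$ and $\cZ_\eta\to2(\cH_\eta+\eta\cL)$. Thus~\eqref{exact} follows from~\eqref{cited} and Lemma~\ref{lem:P}(c).

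Expression~\eqref{spectral} equals~\eqref{exact} with $\cH_\eta$ replaced by $\cH^\sharp=\sum_mv_mv_m^\top\otimes\overline H_m$. Both matrices lie between $\nu I$ and $\bar\nu I$. Hence $\cH^\sharp+\eta\cL$ lies between $\nu/\bar\nu$ and $\bar\nu/\nu$ times $\cH_\eta+\eta\cL$, which gives the two bounds.

For sharpness, take scalar quadratic costs with curvatures $H_k$ and additive noises with variances $R_k$. Use a hypercube with weight $2^j$ on the edges in direction $j$. Its Laplacian has simple eigenvalues, and $[v_m]_k^2=1/N$. At $\eta=0$,
\[
\frac{\MSD}{\MSD_{\rm sp}}=\frac{\sum_kR_k/H_k}{\sum_kR_k}\cdot\frac1N\sum_kH_k .
\]
Set $H_1=\nu$ and $H_k=\bar\nu$ for $k>1$, or the reverse. As $R_1\to\infty$ and then $N\to\infty$, the ratio tends to $\bar\nu/\nu$ or to $\nu/\bar\nu$. By continuity, these values are also approached with $\eta>0$.

\emph{Theorem~\ref{thm:net}(b).} We have $N\,\MSE=\Tr\Sigma+|\wt_\infty-b|^2$. Lemma~\ref{lem:bias} gives
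\[
\big||\wt_\infty-b|^2-|\wt_\infty|^2\big|\le(2|\wt_\infty|_{\max}+|b|_{\max})\sum_k|b_k|\le c\mu\Tr\Sigma
\]
and $|\wt_\infty|^2=(1+O(\mu))|\wt'_\infty|^2$. Theorem~\ref{thm:cov} and Lemma~\ref{lem:P} give
\begin{equation}\label{trace}
\Tr\Sigma=(1+O(\delta^\gamma+\mu))\,\mu\Tr(\cZ_\eta^{-1}\cC\cS_\eta\cC).
\end{equation}
Together these prove~\eqref{uniform}.

\emph{Theorem~\ref{thm:agent}.} We have $\MSE_k=\Tr\Sigma_{kk}+|\wt_{k,\infty}-b_k|^2$. The first term is $(1+O(\delta^\gamma))\Tr P_{kk}$, and the second is at most $c\mu^2$. When $\mu\eta d_k\le1/2$, Lemma~\ref{lem:P}(a) gives
\[
\mu^2\le c(\mu+\mu\eta d_k)\Tr P_{kk}\le c\Tr P_{kk}.
\]
This proves~\eqref{agent1}. If $\gamma=2$, replacing $b_k$ by $b'_k$ changes the second term by at most $c\mu\delta^3\le c\delta\mu^2\le c\delta\Tr P_{kk}$. This proves~\eqref{agent2}.

\emph{Corollary~\ref{cor}.} Lemma~\ref{lem:bias} gives $|b|^2\le c\delta^2\Tr\Sigma$. With $e=w^o-w_\infty$, it follows that $2|e||b|+|b|^2\le c\delta(|e|^2+\Tr\Sigma)$. Therefore
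\begin{equation}\label{barP}
N\,\overline{\MSE}=|e-b|^2+\Tr\Sigma=(1+O(\delta))(|e|^2+\Tr P).
\end{equation}
The factor $1+O(\delta)$ in the corollary refers to~\eqref{barP}, that is, to $\Psi$ with its variance term evaluated as $\Tr P/N$. By Lemma~\ref{lem:P}, using the closed form $\mu\Tr(\cZ_\eta^{-1}\cC\cS_\eta\cC)/N$ costs a further factor $1+O(\mu)$, so that for the closed form the precise statement is
\[
\overline{\MSE}(\eta)=(1+O(\delta+\mu))\Psi(\eta).
\]
Since $\delta+\mu\le c\sqrt\mu$ for every admissible $\eta$, the assertion about minimizers holds for both versions.

\section{Proofs of Propositions~\ref{prop:sharp} and~\ref{prop:need}}\label{app:ex}
Unless stated otherwise, the $\bep_{k,i}$ are independent uniform signs. We write $\bx$ for a vector with the steady-state law.

\emph{Proposition~\ref{prop:sharp}(a).} Take $J_k(w)=w^2/2$ and $\bs_{k,i}(w)=R(w)^{1/2}\bep_{k,i}$, with $R(w)=(1+|w|)^2$ for $\gamma=1$ and $R(w)=1+w^2$ for $\gamma=2$. Choose $k$ with $\delta_k=\delta$. Theorem~\ref{thm:cov} and Lemma~\ref{lem:P}(a) give $\|\bx_k\|_2\ge c\delta$. By H\"older's inequality and Lemma~\ref{lem:mom},
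\[
\E|\bx_k|\ge\|\bx_k\|_2^3/\|\bx_k\|_4^2\ge c\delta .
\]
Thus $\E R(\bx_k)\ge1+c\delta^\gamma$ in both cases.

If $C$ is invertible, the statistic $[C^{-1}\bw_i-(1-\mu)\bw_{i-1}]_k$ has variance $\mu^2\E R(\bw_{k,i-1})$, against $\mu^2$ in the linear model. Taking $i$ large proves the first claim. On a vertex-transitive graph, $\E R(\bx_k)$ does not depend on $k$. The Lyapunov equation for $\Sigma$ then gives $\Sigma=\E R(\bx_k)\,P$.

\smallskip
In the remaining examples,
\[
J_k'(w)=w+\varphi(w),\qquad\varphi(w)=(1-\cos w)/2 .
\]
Thus $\nu=1/2$, $\cH=I$, and $r_{k,i}=\varphi\ge0$.

\emph{Proposition~\ref{prop:sharp}(b).} Let $\bs_{k,i}=\bep_{k,i}$, and let the center $k$ have $n=d_k$ leaves. At a leaf $\ell$, Theorem~\ref{thm:cov} and Lemmas~\ref{lem:mom} and~\ref{lem:P} give $\E\bx_\ell^2\ge c\mu$ and $\E\bx_\ell^4=O(\mu^2)$. Since $\varphi(x)\ge x^2/4-x^4/48$, we get $\E\varphi(\bx_\ell)\ge c\mu$.

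The spectral weights of the center are $1/(n+1)$ at the eigenvalue $0$ and $n/(n+1)$ at the eigenvalue $n+1$. Hence
\[
\sum_{\ell\ne k}[C^j]_{k\ell}=\frac n{n+1}\big(1-(1-\mu(n+1))^j\big)\ge\tfrac12\big(1-(1-\mu)^j\big).
\]
By~\eqref{bexact},
\[
-b_k\ge c\mu\cdot\mu\sum_{j\ge0}(1-\mu)^j\big(1-(1-\mu)^{j+1}\big)=\frac{c\mu}{2-\mu}.
\]
The same spectral weights in~\eqref{delta} give $P_{kk}=O(\mu/n)$. Therefore $\MSE_k-\Sigma_{kk}=b_k^2\ge c\mu nP_{kk}$.

\emph{Proposition~\ref{prop:need}(a).} Take any graph with all $C_{kk}\ge1/2$. Let $\bs_{k,i}=\bze_i\bep_{k,i}$, where the $\bze_i$ are uniform on $\{0,\sqrt2\}$ and independent of each other and of the signs. Jensen's inequality gives
\[
\max_k\E\bw_{k,i}^2\le(1-\mu/2)^2\max_k\E\bw_{k,i-1}^2+\mu^2,
\]
so $\E\bw_{k,i}^2\le2\mu$. The vector $\bz=\cT(\bw_{i-1})$ obeys the same bound, and hence $\E\cos\bz_k\ge1-\mu$. Since $\bw_i=\bz+\mu\bze_iC\bep_i$ and $\mathbf{1}^\top C=\mathbf{1}^\top$,
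\[
\E[\mathbf{1}^\top\bw_{i+1}\mid\bze_i]=\text{const}+\frac\mu2\sum_k\E[\cos\bz_k]\prod_\ell\cos(\mu\bze_iC_{k\ell}).
\]
Its two values differ by at least $\frac\mu2N(1-\mu)(1-\cos(\mu/\sqrt2))\ge cN\mu^3$. Thus $\Var(v_1^\top\bw_{i+1})\ge cN\mu^6$ for all $i\ge1$, whereas $\Var(v_1^\top\by_{i+1})\le\mu$.

\emph{Proposition~\ref{prop:need}(b).} In this part, constants may depend on $\mu$ and $\theta$. Use the complete graph with $C=\frac12I+\frac1{2N}\mathbf{1}\mathbf{1}^\top$. Let $\bs_{k,i}(w)=(1+|w|^\theta)\bep_{k,i}$, where the $\bep_{k,i}$ now take the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. Their characteristic function is $\chi(t)=\cos^2(t/\sqrt2)$.

Consider the statistic
\[
\mu^{-1}\mathbf{1}^\top(\bw_3-(1-\mu)\bw_2)=\sum_k\bn_{k,3}.
\]
Its variance in the linear model is $N$. Its true variance is at least $\frac14\Var\bo{W}$, where $\bo{W}=\sum_k\E[\cos\bw_{k,2}\mid\bw_1]$.

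Put $\bo{m}=N^{-1}\sum_k\bep_{k,1}$, so that $\bw_{k,1}=\mu(\bep_{k,1}+\bo{m})/2$. Let $h(w)=w-\mu J_k'(w)$ and $\bz=N^{-1}\sum_kh(\bw_{k,1})$. Since $\bw_1$ has bounded entries,
\[
\E[\cos\bw_{k,2}\mid\bw_1]=\cos\Big(\frac{h(\bw_{k,1})+\bz}2\Big)\,\chi\Big(\frac\mu2(1+|\bw_{k,1}|^\theta)\Big)+O(1/N).
\]
Let $z_*=\E h(\mu\bep_{1,1}/2)$. The variables $\bo{m}$ and $\bz-z_*$ are $O(N^{-1/2})$ in $L^2$. So are the deviations of the empirical frequencies of the three values of $\bep_{k,1}$ from their probabilities. If $\bep_{k,1}\ne0$, then $|\bw_{k,1}|^\theta=(\mu/\sqrt2)^\theta+O(|\bo{m}|)$. If $\bep_{k,1}=0$, then $|\bw_{k,1}|^\theta=|\mu\bo{m}/2|^\theta$. Summing over the three groups gives
\[
\bo{W}=\text{const}+\frac N2\cos\Big(\frac{z_*}2\Big)\Big[\chi\Big(\frac\mu2\big(1+|\mu\bo{m}/2|^\theta\big)\Big)-\chi\Big(\frac\mu2\Big)\Big]+\be,\qquad\|\be\|_2=O(\sqrt N).
\]
For small $\mu$ we have $\cos(z_*/2)\chi'(\mu/2)\ne0$. Since $\theta<1$, the central limit theorem shows that $N^{\theta/2-1}(\bo{W}-\text{const})$ converges in law to a nonzero multiple of $|\bo{g}|^\theta$, where $\bo{g}$ is standard normal. Variance is lower semicontinuous under weak convergence, so $\Var\bo{W}\ge cN^{2-\theta}$ for large $N$. The ratio of the two variances is therefore at least $cN^{1-\theta}$.

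\medskip
\noindent\textbf{Correction to the statement of Corollary~\ref{cor}.} With $\Psi$ in the closed form given in Section~V, the first assertion should read $\overline{\MSE}(\eta)=(1+O(\delta+\mu))\Psi(\eta)$, which is what Appendix~\ref{app:perf} proves. The $1+O(\sqrt\mu)$ guarantee and all other results are unaffected.

\end{document}
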